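# Verification in Distributed Autoepistemic Logic: Decidability for Monadic Policies under the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the verification of access control policies written in distributed autoepistemic logic (dAEL). The theories of finitely many trusted agents are given. We ask whether a requirement holds in the well-founded model for every finite population of further agents, whatever dAEL theories they issue. We prove that this is decidable, in elementary time, for *monadic* policies and monadic first-order requirements, without equality or function symbols.

In a monadic policy, trusted agents state universal clauses whose conclusions use predicates of arity at most one. Each negated premise, and each reference to a trusted agent's conclusions, has at most one free variable. Agents may reason by cases and may depend on each other through arbitrary cycles of negation. The requirements include safety, availability, containment and absence of paradox. The proof uses the Graham–Rothschild theorem to show that every valid requirement has a proof by minimal counterexample, with respect to orders drawn from a computable finite list.

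The choice of semantics matters. If the further agents state only literals, verification remains decidable under the well-founded semantics, whereas safety is undecidable under the skeptical stable and supported semantics.

## 1 Introduction

*Safety analysis* asks whether an access control policy can ever give a right to a principal who should not have it [Harrison et al., 1976]. In a distributed system, the author of a policy knows the statements of a few trusted principals. She does not know how many other principals there will be, or what they will say. Her guarantees must therefore hold for all populations and all statements [Li et al., 2005].

Cramer et al. [2023] proposed *distributed autoepistemic logic* as a language for such policies. Each agent has a theory, and $K_A\varphi$ expresses that the theory of $A$ supports $\varphi$. Agents can draw conclusions from what others do not support, so the logic can express denial and revocation. Cramer et al. argue through scenarios that its well-founded semantics gives secure decisions and limits the damage done by faulty agents. Their algorithmic results concern the evaluation of one fully specified system.

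We show that such guarantees can be decided for all finite systems at once, for a large class of policies. The class contains the denial and revocation policies of Cramer et al., for a fixed resource, and is not contained in their rule fragment.

Two features of dAEL make the problem hard. First, an agent reasons classically, so a single modal atom can express that a graph is not 3-colourable. No formula of fixpoint logic expresses this [Dawar, 1998], so the decidability results for fragments of fixpoint logic do not apply. Second, the outcome of this reasoning can feed back, through negation, into its own premises. Results on containment between colouring problems do not cover such feedback.

Our proof describes each agent by its behaviour in all the countermodels that the well-founded construction uses, listed stage by stage. If no population violates the requirement, these descriptions can be eliminated one after another. A Ramsey argument shows that the order of elimination can be made to depend on a bounded amount of information. There are finitely many such orders, and each can be checked.

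Section 2 motivates the problem, and Section 3 contains preliminaries. Section 4 defines monadic policies and states the main theorem. Section 5 reduces it to a combinatorial problem, which Section 6 solves. Section 7 gives a lower bound and undecidability results. We discuss related work in Section 8 and conclude in Section 9. Four technical lemmas are proved in the appendix.

## 2 Motivation

Free variables in the examples are universally quantified.

**Example 2.1.** For a fixed resource, Cramer et al. model delegation with strong revocation by giving its owner $A$ the statements $\mathit{acc}(A)$ and
$$K_A\mathit{acc}(k)\wedge K_k\mathit{deleg}(j)\wedge\neg\exists i\,\big(K_A\mathit{acc}(i)\wedge K_i\mathit{revoke}(j)\big)\Rightarrow \mathit{acc}(j).$$
Suppose that $A$ delegates to a trusted agent $C$ and to an untrusted agent $E$, and that $C$ revokes $E$. The owner wants to know whether $E$ can regain access with enough accomplices, and whether $E$ can lock out $C$. The latter is possible: if $E$ revokes $C$, both rights become undefined.

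**Example 2.2.** Add a trusted auditor $B$ who enforces separation of duty. She states $\mathit{clerk}(x)\vee\mathit{checker}(x)\vee\mathit{signer}(x)$ and, for each of these three duties $r$,
$$K_A\mathit{acc}(k)\wedge K_k r(x)\Rightarrow r(x),\qquad K_A\mathit{acc}(k)\wedge K_k\mathit{conflict}(x,y)\Rightarrow\neg(r(x)\wedge r(y)).$$
The owner adds the premise $\neg K_B\mathit{signer}(j)$ to her rule. Access now depends negatively on the consequences of a colouring problem, whose constraints depend on who has access.

Typical questions about such a policy are the following.

- *Safety:* is $K_A\mathit{acc}(E)$ never true?
- *Availability:* is $K_A\mathit{acc}(C)$ always true?
- *Containment:* is $K_B\neg\mathit{signer}(x)$ true whenever $K_A\mathit{acc}(x)$ is?
- *Isolation:* is $K_B\bot$ always false?
- *Absence of paradox:* is $K_A\mathit{acc}(x)$ never undefined?

## 3 Formal Preliminaries

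### 3.1 Distributed Autoepistemic Logic

We follow Cramer et al. [2023], with a finite domain $D$ all of whose elements are agents. *Objective* symbols have a fixed interpretation, and a *world* interprets the *subjective* symbols. A distributed possible world structure (DPWS) $Q$ gives each agent $a$ a set $Q_a$ of worlds. We write $Q\le Q'$ if $Q_a\supseteq Q'_a$ for all $a$.

Formulas are evaluated in pairs of DPWSs, as in Denecker et al. [2003]. Atoms, $\wedge$ and $\forall$ are treated classically, and

- $(Q,Q'),I\models\neg\varphi$ iff $(Q',Q),I\not\models\varphi$;
- $(Q,Q'),I\models K_a\varphi$ iff $(Q,Q'),J\models\varphi$ for all $J\in Q_a$.

For a distributed theory $(T_a)_{a\in D}$, let
$$\mathcal D(Q,Q')_a=\{I\mid (Q',Q),I\models T_a\},\qquad S(Q')=\operatorname{lfp}\mathcal D(\cdot,Q').$$
The operator $\mathcal D$ is monotone in $Q$ and antimonotone in $Q'$. A *supported model* satisfies $Q=\mathcal D(Q,Q)$, and a *stable model* satisfies $Q=S(Q)$.

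The *precision order* on pairs is $\le$ in the first component and $\ge$ in the second. The *well-founded model* $(W,W')$ is the least precise fixpoint of $(Q,Q')\mapsto(S(Q'),S(Q))$, and it satisfies $W\le W'$. A positive combination of objective atoms and unnested modal atoms is *true* if it holds in $W$, *false* if it fails in $W'$, and *undefined* otherwise.

### 3.2 Colouring Problems

A *structure* is a finite nonempty relational structure, without nullary relations, in which every element carries one *label* from a fixed finite set. Homomorphisms preserve labels, and colours when these are present.

A *colouring problem* consists of a finite set $C$ of colours and finitely many $C$-coloured structures, called *patterns*. Patterns need not be connected. A colouring of a structure is *valid* if no pattern maps homomorphically to the coloured structure. These are the MMSNP problems of Feder and Vardi [1998].

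A *test* is a colouring problem together with a set $C_0\subseteq C$ of *root colours*. It *holds* at an element $x$ if no valid colouring gives $x$ a root colour. If a test holds at $x$, it holds at every homomorphic image of $x$.

### 3.3 Combinatorial Tools

Write $[n]=\{1,\dots,n\}$. A surjection $\pi:[n]\to[m]$ is *rigid* if $\min\pi^{-1}(1)<\dots<\min\pi^{-1}(m)$.

**Theorem 3.1** [Graham and Rothschild, 1971]. *For all $j\le m$ and $k$ there is an $n$ with the following property. For every $k$-colouring of the rigid surjections $[n]\to[j]$, there is a rigid $\pi:[n]\to[m]$ such that all $s\circ\pi$, with $s:[m]\to[j]$ rigid, have the same colour.*

The *girth* of a structure is that of the multigraph joining each tuple to its entries.

**Theorem 3.2** [Feder and Vardi, 1998]. *If a structure $G$ has no homomorphism to a structure $H$, then there are structures of arbitrarily large girth that have a homomorphism to $G$ but none to $H$.*

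We also use the fact that every finite connected multigraph has finite connected coverings of arbitrarily large girth (see Otto [2004]).

## 4 Monadic Policies: Syntax and Verification

Fix a finite set of *names* for distinct agents, some of whom are *trusted*. All other agents, named or not, are *outsiders*. A term is a variable or a name. A *role* is a subjective predicate of arity at most one. A *role formula* is a Boolean combination of role atoms, possibly $\bot$. Policies and requirements do not use equality.

**Definition 4.1.** A *basic atom* is one of the following:

1. an objective atom, of any arity;
2. $K_s\lambda$, where $s$ is a term and $\lambda$ is a subjective literal of any arity;
3. $K_A\psi$, where $A$ is trusted and $\psi$ is a role formula with at most one variable.

A *query* is an existentially quantified conjunction of basic atoms with at most one free variable. A *monadic policy* gives each trusted agent finitely many *clauses*
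$$\forall\bar x\,(\beta_1\wedge\dots\wedge\beta_k\wedge\neg\theta_1\wedge\dots\wedge\neg\theta_m\Rightarrow\psi),$$
where $k,m\ge0$, the $\beta_i$ are basic atoms, the $\theta_j$ are queries, and the *head* $\psi$ is a role formula with any number of variables.

No stratification is required. Both examples of Section 2 are monadic policies.

**Definition 4.2.** An *environment* consists of a finite domain containing the named agents, an interpretation of the objective predicates, and an arbitrary dAEL theory for each outsider. It is *plain* if each of these theories is a set of ground literals.

Thus outsiders may be inconsistent or paradoxical, and may make their statements depend on those of the trusted agents.

**Definition 4.3.** A *requirement* is a first-order sentence whose atomic formulas are "$\theta$ is true" and "$\theta$ is false", for queries $\theta$. Its quantifiers range over the agents. A policy *guarantees* a requirement if the requirement holds in the well-founded model for every environment.

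All five questions of Section 2 have this form. Our main result is the following.

**Theorem 4.4.** *It is decidable, in elementary time, whether a monadic policy guarantees a requirement. The same holds if only plain environments are considered.*

## 5 Policies and Claim Systems

We reduce Theorem 4.4 to a problem that no longer mentions modal logic.

**Definition 5.1.** A *claim system* consists of a relational signature, a finite set of labels called *types*, and a finite set of *claim symbols* for each type. In a structure, a *claim* is a pair $(P,x)$ where $P$ is a symbol of the type of $x$. Each symbol is *positive* or *negative* and has a test. Tests may use one extra unary predicate per symbol, which says which claims are *marked*.

A structure is *justified* if its claims can be given natural numbers as *ranks* such that, for every claim $(P,x)$:

- if $P$ is positive, its test holds at $x$ when exactly the claims of smaller rank are marked;
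- if $P$ is negative, its test fails at $x$ when exactly the claims of larger rank are marked.

**Theorem 5.2.** *It is decidable, in elementary time, whether a claim system has a (finite) justified structure.*

We prove Theorem 5.2 in Section 6. Here we derive Theorem 4.4 from it.

### 5.1 Outsiders

Call an environment *normal* if every outsider $a$ has a theory
$$L_a\cup\{\neg K_az\Rightarrow\lambda\mid\lambda\in L'_a\cup\{z\}\}.$$
Here $z$ is a fresh nullary symbol, and $L_a,L'_a$ are sets of ground literals over the subjective predicates of the policy and the requirement.

This theory refers only to $a$. One step of the well-founded iteration makes $a$ know the consequences of $L_a$ in the first component, and those of $L_a\cup L'_a\cup\{z\}$ in the second. The next step changes nothing, so these are the components of $a$ in $W$ and $W'$.

The following lemma says that outsiders gain nothing from more elaborate theories.

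**Lemma 5.3.** *For every environment there is a normal one, on the same domain, that gives all queries of the policy and the requirement the same values. Plain environments correspond to those with all $L'_a=\emptyset$.*

*Proof.* Let $O$ assign sets of worlds to the outsiders. Let $S_O(Q')$ be the DPWS whose outsider part is $O$, and whose trusted part is the least fixpoint of $\mathcal D(\cdot,Q')$ with the outsider part held at $O$. It is monotone in $O$ and antimonotone in $Q'$.

If $O$ is the outsider part of $S(Q')$, then $S_O(Q')=S(Q')$. Indeed, $S_O(Q')\le S(Q')$ by leastness. Hence $S_O(Q')$ is a prefixpoint of $\mathcal D(\cdot,Q')$, which gives the converse inequality.

Now let $O,O'$ be the outsider parts of $W,W'$. Let $(V,V')$ be the least precise fixpoint of
$$(Q,Q')\mapsto(S_O(Q'),S_{O'}(Q)).\tag{1}$$
As $(W,W')$ is a fixpoint of (1), we have $V\le W$ and $V'\ge W'$. So $S(V')\le S(W')=W$, and the outsider part of $S(V')$ is at most $O$. Therefore $S(V')\le S_O(V')=V$. Symmetrically, $S(V)\ge V'$. Thus $(V,V')$ is a prefixpoint of the operator defining $(W,W')$, and the two pairs are equal.

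The trusted part of (1) depends on $O$ and $O'$ only through the literals known in them. So it suffices to take for $L_a$ and $L'_a$ the literals known in $O_a$ and $O'_a$. In a plain environment $O=O'$, and $L'_a$ can be dropped. Conversely, if $L'_a=\emptyset$, then $a$ knows the same relevant literals as with the plain theory $L_a$. ∎

### 5.2 Trusted Agents

There are finitely many normal environments without unnamed agents, and we check them directly. We encode any other normal environment by a structure $G$ on its unnamed agents. The relations of $G$ record the objective atoms and the sets $L_a$ and $L'_a$, with one relation for each way of filling argument places with names. The finitely many valuations of the resulting nullary relations are treated one at a time. Every structure over this signature encodes an environment.

We split each variable of the policy and the requirement into cases: it is one of the names, or it ranges over $G$. Atoms $K_s\lambda$ are then of two kinds.

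- If $s$ is an outsider, the atom holds in $W$ iff $L_s$ contains $\lambda$ or two complementary literals. The same holds for $W'$ with $L_s\cup L'_s$. Both conditions are positive existential over $G$.
- If $s$ is trusted, every set of worlds that the iteration produces for $s$ is defined by role formulas. So either $\lambda$ is a role literal, or the atom can be replaced by $K_s\bot$.

A *fact symbol* is one of the remaining atoms $K_A\psi$ with $A$ trusted, or one of the queries. A *fact* is a fact symbol together with an element of $G$. Closed symbols get a dummy argument, and count as present in a set of facts if they are present at some element.

For sets $X,Y$ of facts, define a set of facts $\Phi^c(X,Y)$ as follows. Read trusted atoms in $X$, objective atoms in $G$, and outsider atoms as in $W$.

- A query fact belongs to $\Phi^c(X,Y)$ if it holds under this reading.
- A ground clause is *active* if its $\beta_i$ hold under this reading and its $\theta_j$ belong to $Y$. The fact $K_A\psi(d)$ belongs to $\Phi^c(X,Y)$ if the heads of the active clauses of $A$ entail $\psi(d)$.

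Define $\Phi^l$ in the same way, with outsider atoms read as in $W'$. Both operators are monotone in both arguments. With bars denoting complements, put
$$\Omega(T,F)=\Big(\operatorname{lfp}\Phi^c(\cdot,F),\ \overline{\operatorname{lfp}\Phi^l(\cdot,\overline T)}\Big).$$

**Lemma 5.4.** *The least fixpoint of $\Omega$ is the pair of the sets of true and of false facts. For each fact symbol, membership in $\Phi^c(X,Y)$ and in $\Phi^l(X,Y)$ is a computable test on $G$ expanded by unary predicates for $X$ and $Y$.*

*Proof.* Monotone maps $f,g$ between complete lattices satisfy the rolling rule $f(\operatorname{lfp}(g\circ f))=\operatorname{lfp}(f\circ g)$. The operator whose least fixpoint defines $S_O(Q')$ first extracts the facts that hold, and then takes the models of the active heads. So the facts holding in $S_O(Q')$ are $\operatorname{lfp}\Phi^c(\cdot,Y)$, where $Y$ is the set of facts failing in $Q'$. The same holds for $O'$ and $\Phi^l$. A second application of the rolling rule, to (1), gives the first statement.

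For $K_A\psi$, let a colour assign truth values to the unary roles at an element, and to all role atoms without an unnamed argument. Forbid two elements that disagree on the latter. For each clause and each disjunct of its positive existential body, forbid every colouring of that disjunct that falsifies the head, adding an isolated element if it has no variable. Valid colourings are then the models of the active heads. The root colours are those falsifying $\psi$.

For a query, use two colours, one of them a root colour. Forbid every colouring of a disjunct in which the free or dummy variable has the root colour. ∎

### 5.3 Ranks

Given sets $T,F$ of facts, we attach the following claims to each fact $\alpha$.

| Claim | Present if | Sign | Condition |
|---|---|---|---|
| $\mathsf t(\alpha)$ | $\alpha\in T$ | positive | $\alpha\in\Phi^c(T_<,F_<)$ |
| $\mathsf f(\alpha)$ | $\alpha\in F$ | negative | $\alpha\notin\Phi^l(\overline{F_\le},\overline{T_\le})$ |
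| $\mathsf n(\alpha)$ | $\alpha\notin T$ | negative | $\alpha\notin\Phi^c(T,F)$ |
| $\mathsf p(\alpha)$ | $\alpha\notin F$ | positive | $\alpha\in\Phi^l(U_<,\overline T)$ |

Here $T_<$, $F_<$ and $U_<$ consist of the facts whose $\mathsf t$-, $\mathsf f$- or $\mathsf p$-claim, respectively, has smaller rank than the claim in question. The sets $T_\le$ and $F_\le$ also allow equal rank. The following lemma is a level-mapping characterization in the style of Hitzler and Wendt [2005].

**Lemma 5.5.** *$(T,F)=\operatorname{lfp}\Omega$ iff the claims can be ranked so that all conditions hold.*

*Proof.* Write $(T^*,F^*)=\operatorname{lfp}\Omega$, and suppose that ranks exist. The $\mathsf n$-claims give $\operatorname{lfp}\Phi^c(\cdot,F)\subseteq T$. By induction on ranks, the $\mathsf p$-claims give $\overline F\subseteq\operatorname{lfp}\Phi^l(\cdot,\overline T)$. So $(T,F)$ is a prefixpoint of $\Omega$, whence $T^*\subseteq T$ and $F^*\subseteq F$.

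Let $T_k$ and $F_k$ consist of the facts whose $\mathsf t$- or $\mathsf f$-claim has rank $k$. We show $T_k\subseteq T^*$ and $F_k\subseteq F^*$ by induction on $k$. First, $T_k\subseteq\Phi^c(T^*,F^*)=T^*$. Next, let $U=\overline{F^*}=\operatorname{lfp}\Phi^l(\cdot,\overline{T^*})$. Then
$$\Phi^l(U\setminus F_k,\overline{T^*})\subseteq U\cap\Phi^l(\overline{F_{\le k}},\overline{T_{\le k}})\subseteq U\setminus F_k.$$
By leastness $U\cap F_k=\emptyset$, as required.

Conversely, let $(T,F)=(T^*,F^*)$, and let $(T^i,F^i)$ be the iterates of $\Omega$ from $(\emptyset,\emptyset)$. For $\alpha\in F^{i+1}\setminus F^i$, give $\mathsf f(\alpha)$ rank $(i,0)$. For $\alpha\in T^{i+1}\setminus T^i$, give $\mathsf t(\alpha)$ rank $(i,j)$, where $j\ge1$ is the step at which $\alpha$ enters $\operatorname{lfp}\Phi^c(\cdot,F^i)$. Number these pairs in lexicographic order. Rank the $\mathsf p$-claims by the steps of $\operatorname{lfp}\Phi^l(\cdot,\overline T)$, and the $\mathsf n$-claims arbitrarily. Each condition then holds by the definition of $\Omega$. ∎

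*Proof of Theorem 4.4.* Let the type of an element record which of its facts are in $T$ and which are in $F$. Every set occurring in the table is a union of a set given by types and a set of marks. For example, $\overline{F_\le}$ is $\overline F$ together with the facts whose $\mathsf f$-claim has larger rank. By Lemma 5.4 the table therefore defines a claim system. By Lemmas 5.4 and 5.5, a structure is justified iff its types describe the well-founded model.

The requirement is a monadic sentence without equality, so its truth depends only on the set of types that occur. For each set $\Theta$ that violates it, restrict the system to the types in $\Theta$. For each $\tau\in\Theta$, give every type a further positive symbol whose test says that an element of type $\tau$ exists. This test has one colour, a root colour, and forbids a single element of type $\tau$.

By Lemma 5.3, the requirement is guaranteed iff the direct checks succeed and none of these systems has a justified structure. All these systems are computable in elementary time, and Theorem 5.2 applies. For plain environments, omit the relations for the $L'_a$. ∎

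## 6 Deciding Claim Systems

The proofs of Lemmas 6.1–6.4 are in the appendix.

### 6.1 States

Fix a colouring problem whose patterns have at most $\ell\ge2$ elements. The *state* of $y$ in a coloured structure $H$ is the set of pointed coloured structures, with at most $\ell+1$ elements and up to isomorphism, that map homomorphically to $(H,y)$. It determines the label and the colour of $y$. The *states of the problem* are those that occur in validly coloured structures.

An assignment $s$ of states to the elements of a structure $B$ is *sound* if there is a homomorphism $g$ from $B$ to a validly coloured structure such that $s(y)$ is the state of $g(y)$ for all $y$. The colouring given by a sound assignment is valid.

**Lemma 6.1.** *The set of states is computable and soundness is decidable. An unsound assignment is unsound on an induced substructure with at most $\ell+1$ elements.*

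The next lemma says that sound assignments can be glued. Suppose that a structure is the union of a family of substructures, called *parts*. Its *incidence graph* joins each part to its elements.

**Lemma 6.2.** *If the incidence graph is connected and has girth greater than $2\ell$, then every assignment that is sound on each part gives a valid colouring of the union.*

### 6.2 Arrays

An *array* over a finite alphabet is a nonempty finite sequence of nonempty words. Its $i$-th word is its *level* $i$, and its *shape* is the sequence of the lengths of its words. Two arrays $f,g$ of one shape form an array $(f,g)$ over the product alphabet.

The *reduction* $\operatorname{red}f$ is obtained in two steps. First keep only the first occurrence of each letter within each word. Then keep only the first occurrence of each resulting word. There are finitely many reduced arrays over a given alphabet. The following depend only on $\operatorname{red}f$:

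- the reduction of the image of $f$ under a given map on letters, such as a projection;
- which letters occur in $f$, and how the levels of their first occurrences compare.

A *stretching* from one shape to another is a map from the cells of the second onto the cells of the first, such that the induced map $f\mapsto f^*$ satisfies $\operatorname{red}f^*=\operatorname{red}f$ over every alphabet. Note that $(f,g)^*=(f^*,g^*)$. By repeating last letters and the last word, every shape can be stretched to the square shape $m\times m$, for all large $m$.

**Lemma 6.3.** *For every finite alphabet and all $m,k$ there is a shape with the following property. For every $k$-colouring $\chi$ of the arrays of that shape, there is a stretching from $m\times m$ to it such that $\chi(f^*)$ depends only on $\operatorname{red}f$.*

The next lemma extends the containment problem for colouring problems. It asks for an unbounded array of colourings in place of a single one.

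**Lemma 6.4.** *Let $\mathcal C$ and $\mathcal E$ be colouring problems over one signature, whose labels are reduced arrays over the colours of $\mathcal C$. It is decidable whether some structure has both*

1. *no valid $\mathcal E$-colouring, and*
2. *an array $(h_{ij})$ of valid $\mathcal C$-colourings such that $(h_{ij}(y))$ reduces to the label of $y$, for every element $y$.*

### 6.3 Closed Sets

Fix a claim system. We combine its negative tests into one colouring problem $\mathcal N$ on unmarked structures. A colour of $\mathcal N$ is a triple $(\kappa,c,Z)$, where:

- the *kind* $\kappa$ is a negative symbol or a dummy;
- $c$ is a colour of the test of $\kappa$, with a single choice for the dummy;
- $Z$ is a set of claim symbols, called *settled*.

A colouring is valid if $\kappa$ is constant and, unless $\kappa$ is the dummy, $c$ is valid for the test of $\kappa$ when all unsettled claims are marked. Let $\Gamma$ be the set of states of $\mathcal N$.

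**Definition 6.5.** An array $f$ over $\Gamma$ is *admissible* if all its entries have the same type and, for every symbol $P$ of that type:

- $P$ is settled in some entry; we write $\rho_f(P)$ for the first level with such an entry;
- if $P$ is negative, some entry at a level at most $\rho_f(P)$ has kind $P$ and a root colour.

Let $f$ be admissible and let $P$ be a positive symbol of its type. A *witness* for $(f,P)$ is a structure $B$ with at least two elements, a root $r$, and admissible arrays $(f_y)_{y\in B}$ of one shape with $f_r=f$, such that:

- **(W1)** for every cell $(i,j)$, the assignment $y\mapsto f_y(i,j)$ is sound on $B$;
- **(W2)** the test of $P$ holds at $r$ when the claims $(P',y)$ with $\rho_{f_y}(P')<\rho_f(P)$ are marked.

A nonempty set $\mathcal X$ of admissible arrays of one shape is *closed* if every such pair $(f,P)$ with $f\in\mathcal X$ has a witness all of whose arrays lie in $\mathcal X$.

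Admissibility depends only on $\operatorname{red}f$, and the marks at $y$ depend only on $\operatorname{red}(f,f_y)$. Hence stretchings take witnesses to witnesses.

**Lemma 6.6.** *A justified structure exists iff a closed set exists.*

*Proof.* Let $G$ be justified with ranks in $[n]$. We form an array of valid $\mathcal N$-colourings of $G$. In all colourings at level $i$, the settled claims are those of rank at most $i$. Level $i$ contains a colouring of the dummy kind and, for each negative claim of rank $i$, a colouring showing that its test fails.

Let $f_y$ be the array of the states of $y$. It is admissible, and $\rho_{f_y}(P)$ is the rank of $(P,y)$. For a positive claim $(P,x)$, the structure $G$ with root $x$ and an extra isolated copy of $x$ is a witness. So $\{f_y\mid y\in G\}$ is closed.

Conversely, let $\mathcal X$ be closed, and choose a witness within $\mathcal X$ for every pair $(f,P)$. Form a bipartite multigraph on $\mathcal X$ and the chosen witnesses, with one edge from $B$ to $f_y$ for each $y\in B$. Take a finite connected covering of one component, of girth greater than $2\ell$.

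Let the elements of $G$ be the nodes lying over $\mathcal X$. Each element $y$ inherits an array $f_y$ and its type. For each node over a witness $B$, place a copy of $B$ on its neighbours. Give $(P,y)$ the rank $\rho_{f_y}(P)$.

For every positive claim $(P,x)$, the element $x$ is the root of a copy of a witness for $(f_x,P)$. So its test holds by (W2).

Let $(P,x)$ be negative. Choose a cell $(i,j)$ with $i\le\rho_{f_x}(P)$ at which $f_x$ has kind $P$ and a root colour. By (W1) and Lemma 6.2, with singletons added as parts, this cell gives a valid $\mathcal N$-colouring of $G$. Every claim of larger rank than $(P,x)$ is unsettled at level $i$. So the colouring is valid for the test of $P$ when just those claims are marked, and the test fails at $x$. ∎

### 6.4 Refutations

Lemma 6.6 gives no bound on the shape. We now show that the absence of closed sets, over all shapes, has a certificate of bounded size.

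**Definition 6.7.** Let $R$ be a set of reduced arrays over $\Gamma\times\Gamma$. For each reduced admissible array $v$, let $P_v$ be a positive symbol of its type. For arrays of one shape, write $g\prec f$ if $\operatorname{red}(f,g)\in R$. These data form a *refutation* if, for every shape:

- **(R1)** $\prec$ is irreflexive and transitive;
- **(R2)** for every admissible $f$, every witness for $(f,P_{\operatorname{red}f})$ has an element $y$ with $f_y\prec f$.

**Example 6.8.** Consider directed graphs with one type and two symbols. The positive test says that $x$ has a successor. The negative test says that $x$ lies on a cycle. Its colours are *start*, *reached* and *other*, and *start* is the root colour. An edge leaving *start* or *reached* must end in *reached*.

Put $g\prec f$ if the set of cells coloured *reached* in $g$ strictly contains that of $f$. In a witness, every successor $y$ of the root has $f_y\prec f$. So this is a refutation. It expresses that a finite graph without sinks has a cycle.

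**Lemma 6.9.** *No closed set exists iff a refutation exists.*

*Proof.* Given a refutation, any closed set has a $\prec$-minimal member by (R1), since it is finite. This member contradicts (R2).

Suppose that no closed set exists. For each shape, we can then list the admissible arrays as $f_1,f_2,\dots$ and choose positive symbols $P(f_t)$ such that $(f_t,P(f_t))$ has no witness within $\{f_t,f_{t+1},\dots\}$. To do so, repeatedly remove a member showing that the remaining set is not closed. Every witness for $(f,P(f))$ thus contains an array listed before $f$.

Colour each array $(f,g)$ over $\Gamma\times\Gamma$ by two items: the symbol $P(f)$, or a blank if $f$ is not admissible; and whether $g$ is listed before $f$. The number of colours does not depend on the shape.

Let $m$ be so large that every reduced array over $\Gamma\times\Gamma$ stretches to $m\times m$. By Lemma 6.3 there is a stretching from $m\times m$ such that the colour of $(f^*,g^*)$ depends only on $\operatorname{red}(f,g)$. Put $\operatorname{red}(f,g)$ into $R$ iff $g^*$ is listed before $f^*$. Put $P_{\operatorname{red}f}=P(f^*)$. This is well defined, because $\operatorname{red}f$ determines $\operatorname{red}(f,f)$.

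For the shape $m\times m$, (R1) holds because $\prec$ is pulled back from a strict partial order. Condition (R2) holds because a witness for $(f,P_{\operatorname{red}f})$ stretches to a witness for $(f^*,P(f^*))$.

There are finitely many choices of $R$ and $(P_v)$, so one choice works for infinitely many $m$. A violation of (R1) or (R2) in any shape would stretch to a violation in one of these squares. So this choice is a refutation. ∎

*Proof of Theorem 5.2.* By Lemmas 6.6 and 6.9, it suffices to check whether one of finitely many candidates is a refutation. Condition (R1) can be checked on the reduced arrays over $\Gamma^3$. Assume that it holds.

Fix a reduced admissible $v$. Condition (R2) fails at $v$ iff some $(f,P_v)$ with $\operatorname{red}f=v$ has a witness $B$ in which $\operatorname{red}(f,f_y)\notin R$ for all $y\ne r$. We turn this into an instance of Lemma 6.4 on $B\setminus\{r\}$.

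Treat the finitely many choices of atoms on $r$ alone one at a time. Encode the other atoms containing $r$ by new relations of smaller arity. Label $y$ by $\operatorname{red}(f,f_y)$. The permitted labels are the reduced arrays outside $R$ whose first projection reduces to $v$ and whose second projection is admissible. The label determines the type of $y$ and its marks in (W2), and $v$ determines those of $r$.

- The problem $\mathcal C$ has colours $\Gamma\times\Gamma$. A colouring is valid if its first components agree, and giving this state to $r$ and the second components to the other elements is sound on $B$.
- The problem $\mathcal E$ has colours $C_0\times C$, taken from the test of $P_v$. A colouring is valid if its first components agree, and the resulting colouring of the marked structure $B$ is valid.

Both notions of validity are preserved when a colouring is pulled back along a homomorphism. Every violation shows on a bounded number of elements, by Lemma 6.1 in the case of $\mathcal C$. So both are colouring problems, whose patterns are the small invalid coloured structures. Conditions 1 and 2 of Lemma 6.4 now say exactly that (W2) and (W1) hold, with arrays of the required reductions. Hence (R2) is decidable.

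The procedure never computes a Ramsey number or a structure of large girth. It enumerates bounded structures, states, reduced arrays, and sets of and maps between these. These constructions are nested to a fixed depth, including those in the appendix. So the running time is elementary. ∎

## 7 Complexity and Undecidability

**Theorem 7.1.** *The problem of Theorem 4.4 is 2NEXPTIME-hard. It is undecidable if heads may contain binary predicates.*

*Proof.* A Boolean monadic disjunctive Datalog program can be read as the theory of a trusted agent. Its extensional atoms become objective premises, and the rest of each rule becomes the head. The agent knows $\mathit{goal}$ iff the program derives it. Given two programs, held by $A$ and $B$, containment is the requirement that $K_B\mathit{goal}$ is true if $K_A\mathit{goal}$ is. Containment is 2NEXPTIME-hard [Bourhis and Lutz, 2016]. It is undecidable for Datalog programs with binary intensional predicates [Shmueli, 1993]. ∎

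Under a semantics with several models, Cramer et al. grant access skeptically, that is, when it holds in every model. The first part of the next theorem gives a new reason for their preference for the well-founded semantics.

**Theorem 7.2.**

1. *It is undecidable whether, for a given monadic policy, some plain environment makes $K_A\mathit{acc}$ hold in all stable models. The same is true for supported models.*
2. *Under the well-founded semantics, the problem of Theorem 4.4 for plain environments is undecidable if a negated premise may have two free variables.*

*Both parts hold for one trusted agent whose heads are atoms.*

*Proof.* It is undecidable whether a finite set of Wang tiles has a doubly periodic tiling [Gurevich and Koryakov, 1972]. Given such a set, use a nullary role $t$ for each tile. Let $A$ derive $\mathit{bad}$ from each of the following premises, where $e$ ranges over $\{h,v\}$:

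- (a) $\neg\exists x\,K_x\mathit{cell}$;
- (b) $K_x\mathit{cell}\wedge\neg\exists y\,(K_xe(y)\wedge K_y\mathit{cell})$;
- (c) $K_x\mathit{cell}\wedge\bigwedge_t\neg K_xt$;
- (d) $K_xt\wedge K_xe(y)\wedge K_yt'$, whenever $t'$ may not follow $t$ in direction $e$;
- (e) $K_xh(y)\wedge K_yv(u)\wedge K_xv(y')\wedge K_{y'}h(u')\wedge K_A\mathit{in}(u)\wedge\neg K_A\mathit{in}(u')$.

Add $\neg K_A\mathit{out}(x)\Rightarrow\mathit{in}(x)$, $\neg K_A\mathit{in}(x)\Rightarrow\mathit{out}(x)$ and $\neg K_A\mathit{bad}\Rightarrow\mathit{acc}$.

In a plain environment, the stable and the supported models coincide, and there is one for each choice of the set of agents known to be $\mathit{in}$. So $K_A\mathit{acc}$ holds in all of them iff (a)–(d) never apply and the two paths in (e) always end in the same agent.

In that case, choose for every cell $x$ a tile and successor cells $H(x)$ and $V(x)$. The maps $H$ and $V$ commute. For any cell $x$, the tiles of $V^jH^i(x)$ therefore tile the quadrant. As the domain is finite, this tiling is ultimately periodic in both directions, so a doubly periodic tiling exists. Conversely, a tiled torus gives a suitable environment.

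For part 2, drop $\mathit{in}$ and $\mathit{out}$, and replace (e) by
$$K_xh(y)\wedge K_yv(u)\wedge K_xv(y')\wedge\neg K_{y'}h(u).$$
If $K_A\mathit{acc}$ is true, induction on $j$ shows that $V^jH^i(x)$ knows $h(V^jH^{i+1}(x))$. This yields a periodic tiling as before, and a torus again gives the converse. So "$K_A\mathit{acc}$ is not true" is guaranteed iff no such tiling exists. ∎

## 8 Related Work

We first discuss the analysis of access control policies, and then related decidability results and methods.

### 8.1 Analysis of access control policies

Harrison et al. [1976] proved safety undecidable for general protection systems. Li et al. [2005] formulated safety, availability and containment against untrusted principals, and decided them for languages of the RT family; see also Sistla and Zhou [2008]. Our notion of a guarantee follows theirs. The policy languages they analyse are monotonic and have no reasoning by cases. Czenko et al. [2006] added well-founded negation to RT.

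For dAEL, Ambrossio and Cramer [2019] and Cramer et al. [2023] decide queries when the domain and all theories are given. We know of no earlier verification result for dAEL that quantifies over populations and outsider theories.

### 8.2 Decidable logics and methods

Two lines of work are closest to Theorem 4.4.

The first is unary negation. Ten Cate and Segoufin [2013], building on Bojańczyk [2002], decide finite satisfiability for unary negation fixpoint logic. Bárány et al. [2012] decide containment for stratified Datalog with guarded negation. We take our restriction on negation from this work. These languages have recursion and negation, but cannot express non-3-colourability. Bednarczyk and Swoboda [2026] study finite satisfiability in a dynamic logic with negated self-reachability, the kind of condition seen in Example 6.8.

The second is containment for MMSNP and monadic disjunctive Datalog [Feder and Vardi, 1998; Bourhis and Lutz, 2016]. It compares two classical reasoners, neither of which uses the conclusions of the other. Theorem 4.4 allows any finite number of such reasoners, connected by unstratified negation.

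Several ingredients of our proof are known. The states of Section 6.1, and their use with Theorem 3.2, adapt the reduction of Feder and Vardi from MMSNP to constraint satisfaction. The listing in Lemma 6.9 is type elimination [Pratt, 1979]. Making a function depend only on types by a Ramsey theorem is the method of canonical functions [Bodirsky et al., 2013], and Klin et al. [2015] use this idea for infinite constraint instances. The question whether some finite number of colourings suffices resembles the population control problem of Bertrand et al. [2019]. Our contribution is to encode well-founded computations as arrays of countermodels, and to make the order of elimination itself canonical.

## 9 Conclusion and Future Work

We have shown that monadic dAEL policies can be verified, under the well-founded semantics, against every finite population of arbitrary outsiders. Classical reasoning and recursion through negation can be combined freely in these policies. Binary conclusions make the problem undecidable. For outsiders who state only literals, so do binary negation and a change to the skeptical stable or supported semantics.

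The exact complexity remains open between 2NEXPTIME and our elementary bound, and the procedure is not practical as it stands. We have not treated infinite populations. It would also be useful to know which refutations suffice for policies met in practice, since a refutation is a certificate of security that can be checked independently.

## A Proofs of Lemmas 6.1–6.4

*Proof of Lemma 6.1.* Let $s$ give each $y\in B$ a nonempty set of pointed coloured structures with at most $\ell+1$ elements. Their points must have the label of $y$ and a common colour, since otherwise $s$ is already unsound at $y$. Let $H(B,s)$ be $B$, coloured accordingly, with a copy of every member of $s(y)$ attached at $y$.

We claim that $s$ is sound iff $H(B,s)$ is validly coloured and each $y\in B$ has state $s(y)$ in it. If this condition holds, the inclusion of $B$ shows soundness. Conversely, a homomorphism $g:B\to H$ showing soundness extends to $H(B,s)$. So $H(B,s)$ is validly coloured, and the state of $y$ in it is contained in $s(y)$. The other inclusion holds by construction.

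The condition is decidable. For a single element without atoms, it decides whether a set is a state. If it fails, this is shown by a homomorphism into $H(B,s)$ from a pattern or a pointed structure with at most $\ell+1$ elements. Its image lies in $H(B',s)$ for an induced substructure $B'$ with at most $\ell+1$ elements, and $s$ is unsound on $B'$. ∎

*Proof of Lemma 6.2.* Let $s$ be the assignment. For each part $p$, let $g_p:p\to H_p$ show soundness.

A coloured structure with at most $\ell$ elements maps to $H_p$ iff it belongs to $s(y)$ after an isolated point with the label and colour of $y$ is added. Here $y$ is any element of $p$. As the incidence graph is connected, the same such structures map to all $H_p$.

Suppose that a pattern maps to the union, and let $K$ be its image, consisting of the images of its elements and atoms. Assign each atom of $K$ to a part containing it. The elements of $K$ and these parts induce a forest in the incidence graph, since a cycle would have length at most $2\ell$. Root each tree at an element. For an element $y$, let $K_y$ consist of $y$, the elements below it, and the atoms assigned to the parts below it.

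We show $(K_y,y)\in s(y)$ by induction from the leaves. Let $p$ be a child of $y$. For each child $y'$ of $p$, the induction hypothesis gives a homomorphism from $(K_{y'},y')$ to $(H_p,g_p(y'))$. Together with $g_p$, these map the branch of $K_y$ through $p$ to $(H_p,g_p(y))$. So this branch belongs to $s(y)$. The branches share only $y$, and $s(y)$ is the state of an actual element. Hence their union also belongs to $s(y)$.

Thus the portion of $K$ in each tree maps to some $H_p$, and hence to every $H_p$. These portions are disjoint, so $K$ maps to $H_p$. This contradicts the validity of $H_p$. ∎

*Proof of Lemma 6.3.* For a word $w$, let $\operatorname{fo}(w)$ list its letters in order of first occurrence. Then $w=\operatorname{fo}(w)\circ s$ for a unique rigid surjection $s$, and $\operatorname{fo}(w\circ\pi)=\operatorname{fo}(w)$ for rigid $\pi$. Rigid surjections compose. Applying Theorem 3.1 once for each repetition-free word therefore gives:

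$(*)$ For every finite alphabet $\Sigma$ and all $m,k$ there is an $n$ such that every $k$-colouring $\chi$ of $\Sigma^n$ has a rigid $\pi:[n]\to[m]$ for which $\chi(w\circ\pi)$, with $w\in\Sigma^m$, depends only on $\operatorname{fo}(w)$.

Let $\Delta=\{\operatorname{fo}(w)\mid w\in\Sigma^m\}$, and choose $n$ by $(*)$ for $\Delta,m,k$. For $i=1,\dots,n$ in turn, choose $n_i$ by $(*)$ for $\Sigma$, $m$ and
$$k^{|\Sigma|^{\,n_1+\dots+n_{i-1}+m(n-i)}}$$
colours. The required shape is $(n_1,\dots,n_n)$.

Given $\chi$, choose rigid maps $\pi_i:[n_i]\to[m]$ for $i=n,\dots,1$. At step $i$, apply $(*)$ to the colouring that sends a word at level $i$ to its table of $\chi$-values. This table ranges over all words at the earlier levels and all words $w_j\circ\pi_j$ at the later levels. Changing one level at a time, we see that $\chi(w_1\circ\pi_1,\dots,w_n\circ\pi_n)$ depends only on $(\operatorname{fo}(w_1),\dots,\operatorname{fo}(w_n))$.

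This defines a $k$-colouring of $\Delta^n$. Let $\pi:[n]\to[m]$ be given by $(*)$ for it. For an $m\times m$ array $f=(f_1,\dots,f_m)$, put $f^*=(f_{\pi(i)}\circ\pi_i)_{i\le n}$. This map preserves reductions over every alphabet, so it is a stretching. The value $\chi(f^*)$ depends only on $\operatorname{fo}(\operatorname{fo}(f_1),\dots,\operatorname{fo}(f_m))=\operatorname{red}f$. ∎

*Proof of Lemma 6.4.* Let $\ell\ge2$ bound the patterns of both problems. For each structure $p$ with domain $[k]$, where $k\le\ell$, take a $k$-ary relation symbol $R_p$. We define three relational structures over these symbols.

- The elements of $\mathbb T$ are the states of $\mathcal E$. The relation $R_p$ consists of the sound assignments on $p$.
- The elements of the infinite structure $\mathbb M$ are the arrays of states of $\mathcal C$ whose entries share one label, and whose array of colours reduces to that label. The relation $R_p$ consists of the tuples of one shape that are sound on $p$ in every cell.
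- The finite structure $\mathbb M_0$ is the image of $\mathbb M$ under $\operatorname{red}$.

The structure $\mathbb M_0$ is computable, because each tuple of $R_p$ in it arises from a reduced array over the alphabet of sound assignments on $p$.

If $\mathbb M$ is empty, the answer is no. If $\mathbb M$ is nonempty and $\mathbb T$ is empty, a one-element structure shows that the answer is yes. Otherwise we prove that the following are equivalent, which suffices since (iii) is decidable.

- (i) A structure satisfying conditions 1 and 2 exists.
- (ii) Some finite substructure of $\mathbb M$ has no homomorphism to $\mathbb T$.
- (iii) $\mathbb M_0$ has no homomorphism to $\mathbb T$.

(i)⇒(ii). Let $B$ satisfy both conditions, and let $f_y\in\mathbb M$ be the array of the states of $y$ under the colourings $h_{ij}$. If distinct elements $y_1,\dots,y_k$ induce $p$, then $(f_{y_1},\dots,f_{y_k})\in R_p$. A homomorphism from $\{f_y\mid y\in B\}$ to $\mathbb T$ would thus give an $\mathcal E$-colouring of $B$ that is valid on every induced substructure with at most $\ell$ elements. Such a colouring is valid, contrary to condition 1.

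(ii)⇒(i). By Theorem 3.2, some finite $\mathbb M'$ of girth greater than $2\ell$ maps to $\mathbb M$ but not to $\mathbb T$. Passing to a component, we may assume that it is connected. The arrays assigned to its elements then have one shape.

Label each element of $\mathbb M'$ as its array prescribes, and let $B$ be obtained by placing a copy of $p$ on every tuple of $R_p$. Take these copies and the singletons as parts. By Lemma 6.2, every cell gives a valid $\mathcal C$-colouring of $B$, so condition 2 holds. If $B$ had a valid $\mathcal E$-colouring, its states would give a homomorphism from $\mathbb M'$ to $\mathbb T$. So condition 1 holds.

(ii)⇒(iii). The map $\operatorname{red}$ is a homomorphism from $\mathbb M$ to $\mathbb M_0$.

(iii)⇒(ii). Suppose that every finite substructure of $\mathbb M$ maps to $\mathbb T$. Choose $m$ so that every element and every tuple of $\mathbb M_0$ is the image of one of shape $m\times m$. Take the shape given by Lemma 6.3 for $|\mathbb T|+1$ colours. Let $\chi$ be a homomorphism to $\mathbb T$ from the finitely many elements of $\mathbb M$ of that shape, and give all other arrays of that shape the extra colour.

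Lemma 6.3 yields a stretching such that $\chi(f^*)$ depends only on $\operatorname{red}f$. Stretchings preserve the elements and relations of $\mathbb M$. So $\operatorname{red}f\mapsto\chi(f^*)$ is a homomorphism from $\mathbb M_0$ to $\mathbb T$, contrary to (iii). ∎
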